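# A Volume Argument for Multicategory Pattern Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bledsoe's formula $F_K\simeq D\cdot C\cdot S$, for a normal population measured with small, spherical normal errors, is proved by enclosing a spherical sector between two similar cones. The dimensional and correlational factors come from a single volume, together with an explicit error bound. A short second argument gives his small-error formulas for uniform densities.

## 1. *Introduction*

A face or a fingerprint can be identified by taking $K$ measurements and examining the entries of a large file in order of their distance from the measured point. Bledsoe [1] studied the average fraction $F_K$ of the file that is examined before the correct entry appears.

Suppose that the population is normal, with standard deviations $\sigma_i$ and nonsingular correlation matrix $\rho$. Suppose also that the measurement errors are independent and normal, with a small common standard deviation $\sigma_E$. The principal result of [1] is that $F_K\simeq D\cdot C\cdot S$, where

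$$
D=D_K=\frac{K!}{2^{K/2+1}\,\Gamma^2(K/2+1)},\qquad C=(\det\rho)^{-1/2},\qquad S=\prod_{i=1}^K\frac{\sigma_E}{\sigma_i}. \tag{1}
$$

It is assembled there from Theorems 7, 8 and 10 and an extension to unequal variances. The proofs of all but the first of these are deferred to a technical report.

Our aim is a simpler proof. Theorem 2 obtains the whole formula at once from the rule that the volume of a cone is its base times its height, divided by the dimension. Its proof uses no other theorem of this paper or of [1]. Sections 3.1 and 3.2 recover the accompanying results on uniform densities and on weak measurements. Section 4 compares the argument with those of communication theory, where the same probability is well known.

## 2. *A Single Measurement*

Let the true value $X$ have density $f$, and let it be measured as $x=X+u$, where the error $u$ has density $g$. Let $Z$, also with density $f$, be another entry of the file. We take $X$, $Z$ and $u$ to be independent, and put $W=Z-X$.

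*Definition 1.* In any number $K$ of dimensions,

$$
F_K(f,g)=\Pr\{|Z-x|\le|X-x|\}=\Pr\{|W-u|\le|u|\}.
$$

Written in terms of the densities, this is the triple integral of [1, Defs. 1 and 3].

The case $K=1$ shows the method.

THEOREM 1.[^1] *If $f$ and $g$ are normal with mean zero and standard deviations $\sigma$ and $\sigma_E$, then $F_1=\theta/\pi$, where $\theta=\operatorname{Arctan}(\sqrt2\,\sigma_E/\sigma)$.*

PROOF. The variables $y=W/(\sqrt2\,\sigma)$ and $t=(u/\sigma_E)\operatorname{sgn}W$ are independent and standard normal, so the direction of $(y,t)$ is uniform. The event in Definition 1 is $|y|\le t\tan\theta$, a wedge of angle $2\theta$. Q.E.D.

Thus $F_1$ is the fraction of the unit disk occupied by a sector. If the sector is replaced by the triangle $|y|\le t\tan\theta$, $t\le1$, the fraction becomes $(\tan\theta)/\pi$, which is exactly $DCS$. The same replacement works in every dimension.

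## 3. *Several Measurements*

*Notation.* The sign $\simeq$ means that the ratio of the two sides tends to 1, with $K$ fixed. The volume of the unit ball in $n$ dimensions is $v_n=\pi^{n/2}/\Gamma(n/2+1)$ [2, Lecture 1]. Since $v_0v_1=2$ and $v_{n+2}=2\pi v_n/(n+2)$, induction gives $(K+1)!\,v_Kv_{K+1}=2(2\pi)^K$. The constant in (1) can therefore be written

$$
D=\frac{2^{K/2}\,v_K}{(K+1)\,v_{K+1}}. \tag{2}
$$

*Definition 2.* In the *normal case*, $f$ is normal with positive definite covariance matrix $\Sigma=(\sigma_i\sigma_j\rho_{ij})$, and $g$ is normal with mean zero and covariance matrix $\sigma_E^2I$. We denote by $\lambda_1\ge\cdots\ge\lambda_K>0$ the square roots of the eigenvalues of $\Sigma/\sigma_E^2$. Taking determinants gives

$$
CS=\frac1{\lambda_1\cdots\lambda_K}. \tag{3}
$$

THEOREM 2. *In the normal case, with $c=(1+2/\lambda_K^2)^{-1/2}$,*

$$
c^{K+1}\,DCS\;\le\;F_K\;\le\;DCS.
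$$

*Hence $F_K\simeq DCS$ as $\lambda_K\to\infty$, and in particular as $\sigma_E\to0$ with $\Sigma$ fixed.*

PROOF. On squaring, the event $|W-u|\le|u|$ becomes

$$
|W|\le2\sigma_Et,\qquad\text{where}\quad t=\frac{u\cdot W}{\sigma_E|W|}.
$$

Given any $W\ne0$, the variable $t$ is standard normal, so it is independent of $W$. Since $W$ has mean zero and covariance $2\Sigma$, its coordinates along the principal axes are $\sqrt2\,\sigma_E\lambda_iy_i$, with the $y_i$ independent and standard normal. Thus $F_K$ is the probability that the standard normal point $(y,t)$ of $\mathbb R^{K+1}$ lies in the cone

$$
Q=\Big\{(y,t):\ \big(\textstyle\sum_i\lambda_i^2y_i^2\big)^{1/2}\le\sqrt2\,t\Big\}.
$$

The direction of this point is uniform. If $B$ is the unit ball, it follows that

$$
F_K=\operatorname{vol}(Q\cap B)/v_{K+1}. \tag{4}
$$

Let $T$ be the part of $Q$ where $t\le1$. On $Q$ we have $|y|^2\le2t^2/\lambda_K^2$, so that $t\le|(y,t)|\le t/c$. Therefore

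$$
cT\subset Q\cap B\subset T. \tag{5}
$$

The cone $T$ has height 1, and its base is an ellipsoid with semiaxes $\sqrt2/\lambda_i$. By (2) and (3),

$$
\operatorname{vol}T=\frac{v_K}{K+1}\prod_{i=1}^K\frac{\sqrt2}{\lambda_i}=v_{K+1}\,DCS.
$$

Take volumes in (5) and apply (4). Q.E.D.

If the errors have different standard deviations $\sigma_{Ei}$, divide the $i$th coordinate by $\sigma_{Ei}$ before computing distances, as in [1, Sec. 3.2]. This leaves $\rho$ unchanged, and Theorem 2 holds with $S=\prod_i(\sigma_{Ei}/\sigma_i)$.

### 3.1 *The Dimensional Factor*

Theorem 7 of [1] allows each of $f$ and $g$ to be either spherical normal or uniform on a ball. Its idea is to treat $f$ as constant near $X$. We apply that idea to the density of $W$, which is continuous even when $f$ has a jump. No truncation or division into cases is then needed.

*Definition 3.* Let $A(f)=\int f^2(X)\,dX$ and $M(g)=\int v_K|u|^Kg(u)\,du$.

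THEOREM 3. *Let $f$ be a density with $A(f)<\infty$, let $g_1$ be a density with $M(g_1)<\infty$, and put $g(u)=\varepsilon^{-K}g_1(u/\varepsilon)$. Then $F_K(f,g)\simeq A(f)M(g)$ as $\varepsilon\to0$.*

PROOF. The density of $W$ is $h(w)=\int f(X)f(X+w)\,dX$. It is continuous,[^2] and $h\le h(0)=A(f)$ by the Schwarz inequality. By Definition 1, a change of scale and dominated convergence,

$$
\varepsilon^{-K}F_K=\int g_1(u)\int_{|w-u|\le|u|}h(\varepsilon w)\,dw\,du\;\longrightarrow\;h(0)M(g_1).
$$

Finally, $M(g)=\varepsilon^KM(g_1)$. Q.E.D.

Now let $f$ be normal with covariance $\sigma^2I$, or uniform on the ball of radius $a=(K+2)^{1/2}\sigma$. Let $g$ be of either kind, centered at zero, with $\sigma_E$ and $a_E$ in place of $\sigma$ and $a$. Both $F_K$ and $A(f)M(g)$ depend on the scales only through $\sigma_E/\sigma$. The constants can be read off as follows.

- For normal $f$, the vector $W$ has covariance $2\sigma^2I$, so $A(f)=h(0)=(4\pi\sigma^2)^{-K/2}$.
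- For uniform $f$, we have $A(f)=1/(v_Ka^K)$.
- For uniform $g$, the volume $v_K|u|^K$ is uniform on $[0,v_Ka_E^K]$, so $M(g)=\frac12v_Ka_E^K$.
- For normal $g$, the value $M(g)$ is a constant times $\sigma_E^K$. Theorems 2 and 3 must agree when $f$ is normal, so $M(g)=D\,(4\pi\sigma_E^2)^{K/2}$.

These are the four statements of [1, Th. 8]. Their products give Table I, in agreement with the first table of [1].

TABLE I. THE LIMIT OF $(\sigma/\sigma_E)^KF_K$ AS $\sigma_E/\sigma\to0$

| | $f$ normal | $f$ uniform |
|---|---|---|
| $g$ normal | $\dfrac{K!}{2^{K/2+1}\,\Gamma^2(K/2+1)}$ | $\dfrac{2^{K/2-1}\,K!}{(K+2)^{K/2}\,\Gamma(K/2+1)}$ |
| $g$ uniform | $\dfrac{(K+2)^{K/2}}{2^{K+1}\,\Gamma(K/2+1)}$ | $\dfrac12$ |

By Stirling's formula, the ratio of the entries for $K$ and $K-1$ tends to $\sqrt2$ and $2/\sqrt e$ in the first row, and to $\sqrt{e/2}$ and $1$ in the second. The factor $\sqrt2$ per measurement is Bledsoe's "dimensional effect." It is the $\sqrt2$ in each semiaxis of the base of $T$.

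### 3.2 *The Correlational Factor*

COROLLARY. *In the normal case, let $f'$ be normal with the same variances as $f$ and no correlation. Then*

$$
c^{K+1}\le\frac{F_K(f,g)}{C\,F_K(f',g)}\le c^{-(K+1)}.
$$

PROOF. No diagonal entry of $\Sigma$ is smaller than its least eigenvalue, so the value of $c$ for $f'$ is at least that for $f$. Apply Theorem 2 to both densities and divide. Q.E.D.

This gives [1, Th. 10]. Indeed, if $\mu$ is the least eigenvalue of $\rho$, then $\lambda_K^2\ge\mu\min_i\sigma_i^2/\sigma_E^2$. So for every nonsingular $\rho$, we have $c\to1$ when all the ratios $\sigma_E/\sigma_i$ tend to zero.

The condition $\lambda_K\to\infty$ in Theorem 2 cannot be weakened. The ratio $F_K/(DCS)$ is the fraction of $T$ that lies in $B$. The substitution $z_i=\lambda_iy_i/\sqrt2$ carries $T$ onto the fixed cone $|z|\le t\le1$, and carries $B$ into the set $t^2+2z_K^2/\lambda_K^2\le1$. While $\lambda_K$ stays bounded, this set misses at least a fixed positive fraction of the cone.

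It remains to treat measurements for which $\lambda_i$ is small.

THEOREM 4. *In the normal case, let $1\le L<K$, and let $F_L$ refer to the system that uses only the first $L$ principal coordinates. Then*

$$
(1-\delta)F_L\le F_K\le F_L,\qquad\text{where}\quad\delta=\Big(\frac1\pi\sum_{i>L}\lambda_i^2\Big)^{1/2}.
$$

PROOF. With $(y,t)$ as in Theorem 2, put

$$
\alpha=\tfrac12\sum_{i\le L}\lambda_i^2y_i^2,\qquad\beta=\tfrac12\sum_{i>L}\lambda_i^2y_i^2,\qquad G(s)=\Pr\{t^2\ge s\}.
$$

The description of $Q$ gives $2F_K=\mathbf E\,G(\alpha+\beta)$ and $2F_L=\mathbf E\,G(\alpha)$.

The density $p(s)=(2\pi s)^{-1/2}e^{-s/2}$ of $t^2$ is log-convex. By Hölder's inequality, so is $G(s)=\int_0^\infty p(s+r)\,dr$. Since $G(0)=1$ and $G$ decreases,

$$
G(\alpha)G(\beta)\le G(\alpha+\beta)\le G(\alpha).
$$

The density of $t$ is at most $(2\pi)^{-1/2}$, so $\mathbf E\,G(\beta)\ge1-\mathbf E\sqrt{2\beta/\pi}\ge1-\delta$. Take expectations in the display, using the independence of $\alpha$ and $\beta$. Q.E.D.

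This contains [1, Th. 9]. Together with Theorem 2 it gives[^3]

$$
F_K\simeq\frac{D_L}{\lambda_1\cdots\lambda_L}\qquad(\lambda_L\to\infty,\ \lambda_{L+1}\to0). \tag{6}
$$

## 4. *Comments and Earlier Methods*

In communication theory $F_K$ is an average pairwise error probability. The first step of Theorem 2, the projection of the error on $W$, is standard there. It is used in [3, Sec. III] and, for a matching problem, in [4, App. D]. The leading term is also known in that setting, as is its role as an upper bound for correlated complex normal variables [5].

After the projection, the derivations known to us proceed analytically.

- Seifi and Khandani [3, eqs. (6)–(10)] treat the spherical case. They integrate a normal tail against a chi-square density and estimate the resulting hypergeometric function.
- The method of Wang and Giannakis [6] finds the behavior of the density of $|W|^2$ near zero, passes to a limit, and evaluates a normal moment.
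- The method of [7] uses Craig's integral for the normal tail [8] and the Laplace transform of $|W|^2$. Here it gives
$$F_K=\frac1\pi\int_0^{\pi/2}\prod_{i=1}^K\Big(1+\frac{\lambda_i^2}{2\sin^2\varphi}\Big)^{-1/2}d\varphi .$$
One then bounds the integrand and evaluates Wallis's integral.

In Theorem 2 all of this analysis is replaced by the inclusion (5). The distribution of $|W|^2$ is never needed, and there is no transform, moment calculation or interchange of limits. Even the value of $v_n$ is used only to identify the constant (2) with Bledsoe's.

The geometric ingredients are classical. Normal probabilities of cones are read as solid angles in Fisher's treatment of Student's ratio, and solid angles are central to Shannon's analysis of the Gaussian channel [9]. Estimating a spherical cap by comparing its sector with a simpler solid is a familiar device of convex geometry [2, Lecture 2]. The contribution here is the observation that $DCS$ is exactly the normalized volume of the flat-based cone $T$, and the proof that follows from it.

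Theorem 3 is a rigorous and more general form of Bledsoe's own approximation. Related small-error estimates for general densities are given by Schwengber and Oliveira [10].

## 5. *Exact Values*

In [1, Sec. 5] an exact expression is requested for normal densities when $K>1$. If $\Sigma=\sigma^2I$, the cone $Q$ is circular, with the half-angle $\theta=\operatorname{Arctan}(\sqrt2\,\sigma_E/\sigma)$ of Theorem 1. By (4), $F_K$ is the relative area of a spherical cap:

$$
F_K=\int_0^\theta\sin^{K-1}\varphi\,d\varphi\Big/\int_0^\pi\sin^{K-1}\varphi\,d\varphi.
$$

For example,

$$
F_1=\frac\theta\pi,\qquad F_2=\frac{1-\cos\theta}2,\qquad F_3=\frac{\theta-\sin\theta\cos\theta}\pi.
$$

The same quantity appears in hypergeometric form in [3, eq. (9)], where it is taken from [7].

[^1]: This is [1, Th. 4], where D. B. Owen is credited with pointing it out.

[^2]: This follows from the continuity of translation in $L^2$. In Bledsoe's two cases it is evident: $h$ is either a normal density or a constant times the volume common to two equal balls whose centers differ by $w$.

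[^3]: Formula (2) of [1] is printed with an additional factor $\frac12$. By (6) that factor should be deleted. It also conflicts with formula (1) of [1] when $L=K$.
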